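# The Capacity of Submodular Multi-Label Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-label classifier of Petterson and Caetano has a linear function of $D$ features for each of $V$ labels and a non-negative interaction for each pair of labels. We ask how many examples these $\binom V2$ extra parameters allow it to memorise. A single linear classifier can fit about $2D$ randomly labelled examples, and interactions of arbitrary sign raise this to $\Omega(V)$. We prove that with submodular interactions the capacity is $\Theta(D+\log V)$, and that it remains $(2+o(1))D$ if and only if $\log V=o(D)$. The upper bound holds for every set of inputs, and for submodular interactions of any fixed order. We also prove that, under label noise, $O(D+\log V)$ examples suffice for the max-margin training objective to bound the test $F$-loss to any fixed accuracy. This requires no regulariser, no sparsity and no assumption on the inputs.

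## 1 Introduction

Modelling the dependencies between labels takes many parameters. Petterson and Caetano [1] give each pair of labels its own weight and require the weight to be non-negative, so that prediction can be done by graph-cuts. They train the model with a max-margin surrogate of the $F$-score. To keep the number of parameters down, they discard 50% of the pairs on one dataset and 95% on the other.

This raises a question about the sign constraint, which was introduced for computational reasons. *Once the interactions are submodular, how much freedom to overfit do they still provide?* There are about $D+V/2$ parameters per label, so a count suggests that the model can memorise on the order of $D+V$ examples.

We show that this count is misleading. Unless there are exponentially many labels, the interactions do not even change the leading constant in the capacity $2D$ of a linear classifier. We then give a generalisation bound of the same order, $D+\log V$, for the unregularised estimator. The bound fails if the sign constraint is removed, if the labels are noiseless, or if the surrogate is replaced by the training $F$-loss.

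**Related Work.** The capacity of a linear classifier was determined by Cover [2]. For networks whose patterns need only be stable under single flips, statistical physics calculations indicate that sign constraints merely halve the capacity [3]. Our patterns must be global optima, which changes the answer.

The closest result we know is due to Lauritzen, Uhler and Zwiernik [4]. For totally positive binary models without features, they show that the maximum likelihood estimator exists exactly when every pair of variables is observed to disagree in both directions. The idea that a sign constraint can replace a regulariser also appears in non-negative least squares [5]. Submodular models have been learned with pairwise terms [6] and with higher-order terms [7]. We know of no capacity threshold for them. The uniform bounds for structured prediction in [8, 9] apply to general factor graphs, but they require bounded parameters and features, and they grow polynomially with the number of factors.

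Our proofs borrow three further ideas. Lemma 7 is a bijective form of a known count of projections onto the chambers of a hyperplane arrangement [10, 11]; similar bijections occur in linear complementarity [12]. Lemma 8 builds on the fact that maximum flows can be approximated locally [13]. The linearisation of the level sets of the $F$-score is used in [14].

## 2 The Model

Inputs are vectors $x\in\mathbb R^D$ whose first coordinate is the constant 1. Label sets are vectors $y\in\{0,1\}^V$, and $D,V\ge2$. Inputs are in *general position* if any $D$ or fewer of them are linearly independent. We write $|\cdot|$ for the 1-norm and $\|\cdot\|$ for the 2-norm. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### 2.1 Scores and Slacks

A *pairwise model* predicts a maximiser $\bar y(x)$ of

$$s(x,y)=\sum_i\langle\theta_i,x\rangle y_i+\sum_{i<j}A_{ij}y_iy_j,\qquad A_{ij}\ge0. \tag{1}$$

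In [1], $A_{ij}$ is a non-negative parameter times a co-occurrence count. We allow all non-negative values. The constant feature absorbs terms linear in $y$, so (1) can be rewritten as

$$s(x,y)=\langle h(x),y\rangle-\operatorname{cut}(y),\qquad \operatorname{cut}(y)=\sum_{i<j}w_{ij}|y_i-y_j|, \tag{2}$$

where $h$ is linear and $w_{ij}=w_{ji}=A_{ij}/2$.

A *model of order $k$*, for $2\le k\le V$, replaces the second sum in (1) by $\sum_{|K|=k}q_K(y)$. Here $q_K$ is any supermodular function of the labels in $K$, so the energy $-s$ is still submodular. Order 2 is the pairwise case.

The $F$-loss is $\Delta(y,y')=|y-y'|/(|y|+|y'|)$, with $\Delta(0,0)=0$. On a training set $\{(x^n,y^n)\}_{n=1}^N$, the estimator of [1] minimises a regulariser plus the average $\bar\xi$ of the slacks

$$\xi_n=\max_y\,[\Delta(y^n,y)+s(x^n,y)-s(x^n,y^n)]. \tag{3}$$

### 2.2 Capacity

A model *fits* the training set if each $y^n$ is the unique maximiser of $s(x^n,\cdot)$. Equivalently, some positive multiple of the model has $\bar\xi=0$. By *random labels* we mean that all $y_i^n$ are independent fair bits. The *capacity* $N_k(D,V)$ is the largest $N$ for which there are inputs $x^1,\dots,x^N$ on which random labels can be fitted by a model of order $k$ with probability at least $1/2$.

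The *column* of label $i$ is $\sigma_i=(2y_i^n-1)_{n\le N}\in\{\pm1\}^N$. It is *separable* if some $\theta$ satisfies $\sigma_i^n\langle\theta,x^n\rangle>0$ for all $n$. For inputs in general position, Cover's theorem [2] states that the number of separable vectors in $\{\pm1\}^N$ is

$$2\sum_{l=0}^{D-1}\binom{N-1}{l}. \tag{4}$$

## 3 The Capacity Threshold

**Upper Bound.** Suppose that no column is separable. By Gordan's theorem, each label has a nonzero witness $\nu_i\in\mathbb R^N$ with

$$\sum_n\nu_i^nx^n=0,\qquad \sigma_i^n\nu_i^n\ge0\quad\text{for all }n. \tag{5}$$

Move each $y_i^n$ to the fractional value $y_i^n-t\nu_i^n$, for small $t>0$. By (5), the total unary score in (2) is unchanged. The total disagreement $\sum_n|y_i^n-y_j^n|$ changes by $t$ times

$$\langle\nu_i,\sigma_j\rangle+\langle\nu_j,\sigma_i\rangle-2\sum_n\mu_{ij}^n,\qquad \mu_{ij}^n:=\min(|\nu_i^n|,|\nu_j^n|)\,\mathbf 1[\nu_i^n\nu_j^n>0]. \tag{6}$$

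If (6) is non-positive for every pair, no choice of non-negative weights can penalise the move, and no model fits. The first two terms have mean zero for independent columns, while the last is never positive.

The difficulty is to find, for arbitrary inputs and for $N$ barely above $2D$, witnesses whose overlap $\sum_n\mu_{ij}^n$ dominates the fluctuations for all pairs at once. We obtain them by projecting one shared Gaussian vector onto $V$ random subspaces.

**Theorem 1** *Let $x^1,\dots,x^N$ be any inputs, with $N>2D$, and let $\epsilon=1/2-D/N$. The probability that some model of order $k$ fits random labels is at most*

$$(CV)^k\exp(-\epsilon^4N/C^k).$$

Appendix A contains the proof.

**Lower Bound.** Interactions can help in one way: labels that are already predicted correctly can serve as features for the others.

**Lemma 2** *Suppose the columns $\sigma_i$, $i\in I$, are separable, and every other column has the form $\sigma_j=b_j\mathbf 1+\sum_{i\in I}c_{ij}\sigma_i$ with $b_j\in\mathbb R$ and $c_{ij}\ge0$. Then a pairwise model fits.*

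**Proof** Let $\theta_i$ separate $\sigma_i$, and put $u=2y-\mathbf 1$. The score

$$L\sum_{i\in I}\langle\theta_i,x\rangle u_i+\sum_{j\notin I}u_j\Big(b_j+\sum_{i\in I}c_{ij}u_i\Big)$$

has the form (1), up to a term independent of $y$. For large $L$, every maximiser at $x^n$ has $u_i=\sigma_i^n$ on $I$. The bracket then equals $\sigma_j^n$, which forces $u_j=\sigma_j^n$. ■

It turns out that polynomially many separable columns are enough to determine all the rest.

**Theorem 3** *Let $N\ge D$ inputs be in general position, let $\delta\in(0,1)$, and let $p=\Pr[\mathrm{Bin}(N-2,\tfrac12)\le D-2]$. If $V\ge C(N^2+\log(1/\delta))/p$, then a pairwise model fits random labels with probability at least $1-\delta$.*

Together the two theorems answer our question. Appendix B proves Theorem 3 and the following corollary.

**Corollary 4** *Fix $k\ge2$. Then $N_k(D,V)=\Theta(D+\log V)$. As $D\to\infty$, we have $N_k(D,V)/D\to2$ if and only if $\log V=o(D)$.*

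## 4 Generalisation without Regularisation

We now let the labels depend on the input and on one another. A distribution of $(x,y)$ is *$\eta$-noisy* if there is a latent variable $z$ such that, given $(x,z)$, the labels are independent and each equals 1 with probability in $[\eta,1-\eta]$. Any distribution becomes $\eta$-noisy once each label is flipped independently with probability $\eta$.

Under such noise the expected slack is at least a constant times $\sum_{i<j}w_{ij}$, whatever the unary terms are. The surrogate therefore contains its own $\ell_1$ penalty on the interactions. Making this uniform over all models gives the following result, proved in Appendix C.

**Theorem 5** *Let $\eta,\epsilon,\delta\in(0,1/2]$. Draw $N$ independent examples from an $\eta$-noisy distribution, where*

$$N\ge e^{C(\eta\epsilon)^{-6}}\big(D+\log(V/\delta)\big).$$

*With probability at least $1-\delta$, every pairwise model satisfies*

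$$\mathbb E\,\Delta(y,\bar y(x))\le\bar\xi+\epsilon .$$

The bound is uniform, so it holds whichever solver produced the model, and also when the interactions were selected using the training labels. Its content is the dependence on $D$ and $V$. The constant is far too large for numerical use.

## 5 Necessity of the Assumptions

The following examples work for every $D\ge2$. In the first two the inputs are distinct and the labels are random. Every predictor then has test loss at least $1/4$, because $\Delta(y,y')\ge|y-y'|/(2V)$.

For distinct inputs, choose $v$ so that the numbers $t_n=\langle v,x^n\rangle$ are distinct. The *step columns* are the $2(N-1)$ vectors $\pm(\operatorname{sign}(t_n-\tau))_n$, with one $\tau$ in each gap between the $t_n$. They are separable, come in opposite pairs, and together with $\mathbf 1$ span $\mathbb R^N$. By Lemma 2, any training set that contains all of them can be fitted.

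**The Sign Constraint.** Let $N\le V/2$ and $V\to\infty$, and put $u^n=2y^n-\mathbf 1$. These vectors are linearly independent with probability at least $1-2^{N-V}$. By Odlyzko's theorem [15], with probability tending to 1 their span contains no sign vectors other than the $\pm u^n$. Their affine hull $H$ then contains no sign vectors other than the $u^n$.

Choose $a,b$ with $\langle a,u^m\rangle=t_m$ and $\langle b,u^m\rangle=-t_m^2/2$ for all $m$. Adapting the projection rule for associative memories [16], take the quadratic score

$$\langle v,x\rangle\langle a,u\rangle+\langle b,u\rangle-L\operatorname{dist}(u,H)^2 .$$

For large $L$, only the $u^m$ can be maximisers. At $x^n$ their scores are $t_nt_m-t_m^2/2$, which is uniquely maximised by $m=n$. Thus interactions of arbitrary sign fit $\lfloor V/2\rfloor$ random examples, and Theorems 1 and 5 both fail for them.

**The Surrogate.** Let $N=o(V)$. Overwrite $2(N-1)$ columns with the step columns, and fit the result with a pairwise model. On each original example it errs on fewer than $2N$ labels. With probability tending to 1, all $|y^n|$ exceed $V/3$, so the training $F$-loss tends to zero. Directly maximising the $F$-score over submodular models can therefore overfit until $N$ is of order $V$. Theorem 5 shows that the slacks detect this overfitting.

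**The Noise.** Let $V=4n_0$, and let $x$ be uniform on $n_0$ distinct points. Give the first $2(n_0-1)$ labels the step columns of these points, and set the other labels to 1. Given any sample of size at most $n_0/2$, change those other labels to 0 on the unseen points and fit the resulting table. After scaling, this model has $\bar\xi=0$ and test loss at least $1/8$.

## 6 Conclusion

The constraint that makes prediction tractable in [1] also limits what the model can memorise. For subexponentially many labels, submodular interactions of any fixed order leave Cover's threshold at $2D$. For noisy labels, the max-margin objective bounds the test $F$-loss after $O(D+\log V)$ examples, with all pairs retained.

Three questions remain open: the sharp threshold for unbalanced labels, the capacity for interactions of unbounded order, and whether the constant in Theorem 5 can be made polynomial in $1/(\eta\epsilon)$.

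## Appendix A

### Proof of Theorem 1

Lemma 6 turns the calculation (6) into a certificate against models of any order. Lemma 7 generates a uniformly random column together with a vector satisfying (5). We then show that these vectors form a certificate with high probability.

**Lemma 6** *Let $\nu_1,\dots,\nu_V$ satisfy (5) and not all be zero. Suppose there is $\alpha\ge0$ such that, for every set $K$ of $k$ labels, all distinct $i,j\in K$ and all $b\in\{0,1\}^K$,*

$$\Big|\sum_n\nu_i^n\,\mathbf 1[y^n=b\text{ on }K\setminus\{i\}]\Big|\le\alpha, \tag{7}$$

$$\sum_n\mu_{ij}^n\,\mathbf 1[y^n=b\text{ on }K\setminus\{i,j\}]\ge k^22^k\alpha. \tag{8}$$

*Then no model of order $k$ fits.*

**Proof** For $t>0$, let $P_t^n=\{i:\nu_i^n>t\}$ and $Q_t^n=\{i:\nu_i^n<-t\}$. By (5), the labels in $P_t^n$ are present in $y^n$ and those in $Q_t^n$ are absent. For $f:\{0,1\}^V\to\mathbb R$ define the linear functional

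$$G_n(f)=\int_0^\infty\big[f(y^n-\mathbf 1_{P_t^n})+f(y^n+\mathbf 1_{Q_t^n})-2f(y^n)\big]\,dt .$$

A model that fits has $\sum_nG_n(s(x^n,\cdot))<0$. Since $G_n(y\mapsto y_i)=-\nu_i^n$, the unary terms contribute zero to this sum by (5). It thus suffices to prove $\sum_nG_n(q)\ge0$ for each $q=q_K$.

Let $\partial_lq(y)$ be the change in $q$ when $y_l$ goes from 0 to 1. Supermodularity means that $\partial_i\partial_jq\ge0$ for $i\ne j$. Choose distinct $i,j\in K$ and $b$ maximising $\partial_i\partial_jq(b)$, and call the maximum $B$.

Consider the set functions $T\mapsto q(y^n-\mathbf 1_T)-q(y^n)$ on present labels and $T\mapsto q(y^n+\mathbf 1_T)-q(y^n)$ on absent labels. Both are supermodular and vanish at $\emptyset$, so both are superadditive on disjoint sets. Split $P_t^n$ and $Q_t^n$ into singletons, except that $i$ and $j$ stay together when they lie in the same set. Integrating over $t$ gives

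$$G_n(q)\ge-\sum_{l\in K}\nu_l^n\,\partial_lq(y^n)+\mu_{ij}^n\,\partial_i\partial_jq(y^n).$$

By (8), the last term sums over $n$ to at least $k^22^k\alpha B$.

For the other terms, note that $\sum_n\nu_l^n=0$ because of the constant feature. We may therefore replace $\partial_lq(y^n)$ by $\partial_lq(y^n)-\partial_lq(0)$. This difference lies in $[0,kB]$ and depends only on the labels in $K\setminus\{l\}$. By (7), $|\sum_n\nu_l^n\partial_lq(y^n)|\le2^{k-1}kB\alpha$. Summing over $l\in K$ shows that $\sum_nG_n(q)\ge0$. ■

Let $X$ be the matrix with rows $x^n$. For $S\subseteq\{1,\dots,N\}$, let $\Pi_S$ be the orthogonal projector onto the vectors $\nu$ supported on $S$ with $X^T\nu=0$. In general position its rank is $(|S|-D)_+$.

**Lemma 7** *Let the inputs be in general position. For almost every $g\in\mathbb R^N$ there is a bijection $S\mapsto\sigma(g,S)$ from the subsets of $\{1,\dots,N\}$ to $\{\pm1\}^N$ such that $\sigma(g,S)^n(\Pi_Sg)^n\ge0$ for all $S$ and $n$.*

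**Proof** For $|S|>D$, let $\lambda_S$ be the least squares coefficient vector for regressing $g$ on $X$ using the rows in $S$. Put $r_S=g-X\lambda_S$. Then $\Pi_Sg$ equals $r_S$ on $S$ and zero elsewhere.

Each $r_S^n$ is a nonzero linear function of $g$. For $n\notin S$, the coefficient of $g^n$ is 1. For $n\in S$, any $D+1$ rows of $S$ that include $n$ have a linear dependency that is nonzero at $n$, so row $n$ of $\Pi_S$ is nonzero. For almost every $g$ we can therefore set

$$\sigma(g,S)^n=\operatorname{sign}r_S^n\quad(n\in S),\qquad \sigma(g,S)^n=-\operatorname{sign}r_S^n\quad(n\notin S).$$

Suppose two such sets $S,S'$ give the same $\sigma$, and put $\nu=\Pi_Sg$ and $\nu'=\Pi_{S'}g$. Then $\nu^n=\phi_n(r_S^n)$ and $\nu'^n=\phi_n(r_{S'}^n)$, where $\phi_n(t)=t\,\mathbf 1[\sigma^nt>0]$. Each $\phi_n$ is non-decreasing and 1-Lipschitz, so

$$\|\nu-\nu'\|^2\le\langle\nu-\nu',r_S-r_{S'}\rangle=\langle\nu-\nu',X(\lambda_{S'}-\lambda_S)\rangle=0 .$$

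Comparing supports gives $S=S'$.

Finally, match the sets with $|S|\le D$ to the unused sign vectors in lexicographic order. These sets have $\Pi_S=0$, so the sign condition holds for them too. ■

We will use the inequalities of Hoeffding and McDiarmid, and two facts about a standard Gaussian $g\in\mathbb R^N$ [17].

- A 1-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- If $B$ has operator norm at most 1 and $0<t\le N$, then $\Pr[|g^TBg-\operatorname{tr}B|>t]\le2e^{-ct^2/N}$ (Hanson–Wright).

**Proof of Theorem 1** Fitting is defined by strict inequalities, and there are finitely many labellings. A small enough perturbation of the non-constant features therefore preserves every labelling that can be fitted. So we may assume general position.

Draw a standard Gaussian $g$ and uniform subsets $S_1,\dots,S_V$, all independently. Put $\Pi_i=\Pi_{S_i}$, $\nu_i=\Pi_ig$ and $\sigma_i=\sigma(g,S_i)$. Given $g$, the pairs $(S_i,\sigma_i)$ are independent and each $\sigma_i$ is uniform. Hence the $\sigma_i$ are the columns of random labels, and (5) holds.

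Let $\tau=8/\sqrt\epsilon$. For fixed $i\ne j$, we claim that each of the following fails with probability at most $Ce^{-c\epsilon^4N}$:

$$\|\nu_i\|\le2\sqrt{\epsilon N},\qquad \langle\nu_i,\nu_j\rangle\ge\frac{\epsilon^2N}{2},\qquad \Big(\sum_n(|\nu_i^n|-\tau)_+^2\Big)^{1/2}\le\frac{\epsilon^{3/2}\sqrt N}{16}. \tag{9}$$

*First bound.* Hoeffding's inequality gives $\operatorname{rank}\Pi_i\le2\epsilon N$, except with probability $e^{-2\epsilon^2N}$. Given such an $S_i$, the norm $\|\Pi_ig\|$ is 1-Lipschitz in $g$ and has mean at most $\sqrt{2\epsilon N}$. Gaussian concentration applies.

*Second bound.* Let $\bar\Pi=\mathbb E\,\Pi_i$. Then $\operatorname{tr}\bar\Pi\ge N/2-D=\epsilon N$, so

$$\mathbb E\operatorname{tr}(\Pi_i\Pi_j)=\operatorname{tr}(\bar\Pi^2)\ge(\operatorname{tr}\bar\Pi)^2/N\ge\epsilon^2N .$$

Adding one element to $S_i$ adds a projector of rank at most one to $\Pi_i$. This changes $\operatorname{tr}(\Pi_i\Pi_j)$ by at most 1, and the same holds for $S_j$. By McDiarmid's inequality, the trace is at least $3\epsilon^2N/4$, except with probability $e^{-\epsilon^4N/16}$. Now condition on $S_i,S_j$ and apply Hanson–Wright to $\langle\nu_i,\nu_j\rangle=g^T\Pi_i\Pi_jg$ with $t=\epsilon^2N/4$.

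*Third bound.* Given $S_i$, each $\nu_i^n$ is a centred Gaussian of variance at most 1. Since $(|t|-\tau)_+^2\le t^8/\tau^6$, the left side has mean at most $\sqrt{105N}/\tau^3\le\epsilon^{3/2}\sqrt N/32$. It is also 1-Lipschitz in $g$. This proves the claim.

For every $n$ we have

$$\nu_i^n\nu_j^n\le\tau\mu_{ij}^n+|\nu_i^n|(|\nu_j^n|-\tau)_++|\nu_j^n|(|\nu_i^n|-\tau)_+ .$$

Sum over $n$ and apply Cauchy–Schwarz. When (9) holds for both $i$ and $j$, we obtain $\epsilon^2N/2\le\tau\sum_n\mu_{ij}^n+\epsilon^2N/4$. That is,

$$\sum_n\mu_{ij}^n\ge\Lambda:=\epsilon^{5/2}N/32 .$$

In particular $\nu_i\neq0$.

Put $\alpha=\Lambda/(k^24^k)$ and fix $K,i,j,b$. Condition on values of $g,S_i,S_j$ for which (9) holds for both labels. The indicators in (8) are then independent with mean $2^{2-k}$, so the sum in (8) has mean at least $4k^22^k\alpha$. For (7), condition only on values of $g,S_i$ that satisfy the first bound in (9). The indicators are independent with mean $2^{1-k}$, so the sum has mean $2^{1-k}\sum_n\nu_i^n=0$.

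In both sums, the squared coefficients total at most $\|\nu_i\|^2\le4\epsilon N$. By Hoeffding's inequality, each sum deviates from its mean by more than $\alpha$ with conditional probability at most

$$2\exp\Big(-\frac{\alpha^2}{2\epsilon N}\Big)=2\exp\Big(-\frac{\epsilon^4N}{2048\,k^416^k}\Big).$$

There are at most $(CV)^k$ events in (7), (8) and (9). A union bound and Lemma 6 complete the proof. ■

## Appendix B

### Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3** Fix $u\in\mathbb R^N\setminus\{0\}$ and an index $n$ with $u^n\ne0$. Deleting coordinate $n$ maps the separable vectors onto the separable vectors of the other $N-1$ inputs, with fibres of size one or two. By (4) and Pascal's rule, the number of fibres of size two is

$$2\sum_{l=0}^{D-2}\binom{N-2}{l}=2^{N-1}p .$$

Each such fibre contains a $\sigma$ with $\langle u,\sigma\rangle\ne0$. The separable vectors are closed under negation, so the set

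$$E_u=\{\sigma\text{ separable}:\langle u,\sigma\rangle>0\}$$

has probability at least $p/4$ under the uniform distribution.

The sets $E_u$ form a class of VC dimension at most $N$. For such a class, $C(N\log(2/\pi)+\log(1/\delta))/\pi$ independent samples meet every member of probability at least $\pi$, except with probability $\delta$ [18]. Take $\pi=p/4\ge2^{-N}$. With probability at least $1-\delta$, the $V$ columns meet every $E_u$.

In that event the separable columns lie in no closed halfspace through the origin. Their conic hull is therefore $\mathbb R^N$, and Lemma 2 applies. ■

**Proof of Corollary 4** For $N\ge4D$ we have $\epsilon\ge1/4$, so Theorem 1 gives $N_k=O(D+\log V)$.

Pairwise models are also models of order $k$. Linearly independent inputs give $N_k\ge D$. If $N=\lfloor\frac12\log_2V\rfloor$ exceeds $D$ and $V$ is large, Theorem 3 applies because $p\ge2^{-N}\ge V^{-1/2}$. Hence $N_k=\Omega(D+\log V)$.

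Suppose that $\log V=o(D)$, and fix $a\in(0,1)$. The bound in Theorem 1 tends to zero uniformly over $N\ge(2+a)D$. For $N=\lfloor(2-a)D\rfloor$ inputs in general position, (4) and Hoeffding's inequality show that all columns are separable, except with probability $Ve^{-a^2D/4}\to0$. Thus $N_k/D\to2$.

Otherwise, $\log V\ge bD$ along a subsequence, for some $b>0$. For $N=\lceil(2+a)D\rceil$, Stirling's formula gives

$$p\ge2^{2-N}\binom{N-2}{D-2}=e^{-(\psi(a)+o(1))D},$$

where $\psi(a)\to0$ as $a\to0$. Choose $a>0$ with $\psi(a)<b$. Theorem 3 then gives $N_k\ge(2+a)D$ for all large $D$ in the subsequence. ■

## Appendix C

### Proof of Theorem 5

We first bound the complexity of minimum cut values. We then use this bound twice: to show that small slacks force small total weight, and to control the $F$-loss of models with small total weight.

For a class $\mathcal F$, let $R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_n\zeta_nf(x^n,y^n)$, where the $\zeta_n$ are independent uniform signs. We use the following standard facts [17, 19].

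- $R$ is subadditive under sums of classes, and unchanged by negation or by taking convex hulls.
- Composition with a fixed $L$-Lipschitz function multiplies $R$ by at most $L$.
- A $\pm1$-valued class of VC dimension $d$ has $R\le C\sqrt{d/N}$.
- If the functions take values in $[0,B]$, then with probability $1-\delta$ every $f\in\mathcal F$ satisfies
$$\mathbb Ef\le\frac1N\sum_nf(x^n,y^n)+2R(\mathcal F)+B\sqrt{\log(1/\delta)/(2N)}. \tag{10}$$

Let $\mathcal B$ be the class of functions $(x,y)\mapsto\phi_{y_i}(\langle\theta,x\rangle)$, where $i$ and $\theta$ are arbitrary and $\phi_0,\phi_1:\mathbb R\to[-1,1]$ are monotone in either direction. Each $f\in\mathcal B$ is the average over $t\in[-1,1]$ of $2\cdot\mathbf 1[f>t]-1$. The set $\{f>t\}$ is a halfspace on each of $\{y_i=0\}$ and $\{y_i=1\}$. Over all $i$, such sets have VC dimension $O(D+\log V)$. Hence

$$R(\mathcal B)\le\rho:=C\sqrt{(D+\log(V/\delta))/N}.$$

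We use the form (2). Let $d_i=\sum_{j\ne i}w_{ij}$ and $W=\sum_{i<j}w_{ij}$, and write $[t]$ for $t$ clipped to $[-1,1]$. For $a\in\mathbb R^V$, define the minimum cut value

$$M(a)=\sum_i(a_i)_+-\max_y\big(\langle a,y\rangle-\operatorname{cut}(y)\big)=\min_y\Big(\sum_i\big((a_i)_+-a_iy_i\big)+\operatorname{cut}(y)\Big).$$

Clipping $a_i$ to $[-d_i,d_i]$ does not change $M(a)$. Indeed, if $|a_i|\ge d_i$, setting $y_i$ according to the sign of $a_i$ never increases the expression being minimised, and it makes the $i$th unary cost zero.

**Lemma 8** *Let $\mathcal M$ consist of zero and all functions $(x,y)\mapsto M(a(x,y))/W$, where $w\ne0$ is non-negative and $[a_i/d_i]\in\mathcal B$ whenever $d_i>0$. For every integer $m\ge1$,*

$$R(\mathcal M)\le\omega:=2/m+3\cdot2^{m^2}\rho .$$

**Proof** Discard the labels with $d_i=0$, rescale so that $\sum_id_i=1$, and put $b_i=[a_i/d_i]$. Then $W=1/2$, and $M/W$ is the minimum over $u\in\{\pm1\}^V$ of

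$$J(u)=\sum_id_i(|b_i|-b_iu_i)+\sum_{i<j}w_{ij}|u_i-u_j| .$$

The minimum over $[-1,1]^V$ is the same, because $J(u)$ is the average of $J(\operatorname{sign}(u-t\mathbf 1))$ over $t\in[-1,1]$.

In the second sum, replace $|t|$ by $\int_0^t[mv]\,dv$. This lowers $J$ by at most $1/(4m)$. The result is convex, and its gradient is $2m$-Lipschitz for the inner product $\sum_id_iu_iu_i'$, since $\sum_{i<j}w_{ij}(u_i-u_j)^2\le2\sum_id_iu_i^2$. Projected gradient descent from $u^0=0$ takes the form

$$u_i^{t+1}=\Big[u_i^t+\frac{b_i}{2m}-\frac1{2m}\sum_{j\ne i}\frac{w_{ij}}{d_i}\big[m(u_i^t-u_j^t)\big]\Big].$$

For an $L$-Lipschitz gradient and step $1/L$, the error after $T$ steps is at most $L/(2T)$ times the squared distance from $u^0$ to a minimiser [20, Theorem 3.1]. Here that distance is at most 1. With $T=m^2$ we obtain $0\le J(u^T)-M/W\le2/m$.

Let $\rho_t$ be the complexity of the class of all coordinates $u_i^t$, viewed as functions of $(x,y)$, over all admissible $w$, $a$ and $i$. The inner sum in the iteration is a convex combination. Hence $\rho_{t+1}\le2\rho_t+\rho$, and so $\rho_T+\rho\le2^T\rho$.

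Finally, $bu=((b+u)^2-(b-u)^2)/4$, and $t^2/4$ is 1-Lipschitz on $[-2,2]$. The functions $J(u^T)$ therefore have complexity at most $\rho+2(\rho+\rho_T)+\rho_T\le3\cdot2^T\rho$. ■

**Proof of Theorem 5** Take $m$ to be a large constant times $(\eta\epsilon)^{-3}$. The hypothesis on $N$ then gives $\rho\le\omega\le c(\eta\epsilon)^3$, with $c$ as small as we need.

*Step 1: the total weight is bounded.* Let $\tilde s$ be the score (2) with each $h_i(x)$ clipped to $[-d_i,d_i]$. Define

$$\gamma(x,y)=\max_{y'}\tilde s(x,y')-\tilde s(x,y)=\sum_i\min\big(d_i,((1-2y_i)h_i)_+\big)+\operatorname{cut}(y)-M(h).$$

Then $0\le\gamma\le3W$. Removing the caps $d_i$ gives the corresponding gap for $s$, so $\gamma(x^n,y^n)\le\xi_n$. By Lemma 8, the functions $\gamma/W$ with $W>0$ have complexity at most $2\rho+2\rho+\omega$.

Let $y'$ be an independent copy of $y$ given $(x,z)$. Call a pair $i<j$ *crossed* if $\{(y_i,y_j),(y_i',y_j')\}=\{(1,0),(0,1)\}$. Each pair is crossed with probability at least $2\eta^2(1-\eta)^2\ge\eta^2/2$. Moreover,

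$$\tilde s(x,y\vee y')+\tilde s(x,y\wedge y')=\tilde s(x,y)+\tilde s(x,y')+2\sum_{\text{crossed}}w_{ij}.$$

The left side is at most twice the maximum of $\tilde s(x,\cdot)$. Taking expectations gives $\mathbb E\gamma\ge\eta^2W/2$.

By (10), with probability $1-\delta/2$ every model satisfies $\bar\xi\ge W(\eta^2/2-C\omega)\ge\eta^2W/4$. The theorem is trivial for models with $\bar\xi\ge1$. It remains to treat models with $W\le4/\eta^2$.

*Step 2: the $F$-loss.* For $r\in[0,1]$, put

$$\ell_r(y,y')=\big(\Delta(y,y')-r\big)\frac{|y|+|y'|}{2V}=\frac{(1-r)|y|}{2V}+\langle e,y'\rangle,\qquad e_i=\frac{1-r-2y_i}{2V}.$$

Define $\Psi_r(x,y)=\max_{y'}\big(s(x,y')+\ell_r(y,y')\big)-\max_{y'}s(x,y')$. Then

$$\Psi_r=\frac{(1-r)|y|}{2V}+\sum_i\big((h_i+e_i)_+-(h_i)_+\big)-M(h+e)+M(h).$$

Since $|e_i|\le1/V$, each of the first two terms lies in the convex hull of $\mathcal B$. Lemma 8 applies to the last two. Over all $r$ and all models with $W\le4/\eta^2$, the functions $\Psi_r$ therefore have complexity at most $10\omega/\eta^2$.

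Let $\kappa=\eta\epsilon^2/8$ and $\varphi(t)=\min(1,t_+/\kappa)$. By (10) and the choice of $\omega$, with probability $1-\delta/2$ all these models and all $r$ satisfy

$$\mathbb E\,\varphi(\Psi_r)\le\frac1N\sum_n\varphi(\Psi_r(x^n,y^n))+\epsilon. \tag{11}$$

Consider the right side. If $\xi_n\le r$, then (3) shows that every $y'$ satisfies

$$s(x^n,y')-\max s(x^n,\cdot)\le-(\Delta(y^n,y')-r)_+ .$$

Also $\ell_r(y^n,y')\le(\Delta(y^n,y')-r)_+$. Hence $\Psi_r(x^n,y^n)\le0$.

Consider the left side. If $\Delta(y,\bar y(x))>r+\epsilon$, then $y\ne\bar y(x)$, and so

$$\Psi_r(x,y)\ge\ell_r(y,\bar y(x))\ge\epsilon\max(1,|y|)/(2V).$$

This is at least $\kappa$ unless $\max(1,|y|)<\eta\epsilon V/4$. That event is empty when $\eta V\le4/\epsilon$. Otherwise, given $(x,z)$, the count $|y|$ has mean at least $\eta V>4/\epsilon$ and variance at most its mean. Chebyshev's inequality then bounds the probability of the event by $\epsilon$.

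Thus (11) gives, for every $r\in[0,1]$,

$$\Pr[\Delta(y,\bar y(x))>r+\epsilon]\le\frac1N\sum_n\mathbf 1[\xi_n>r]+2\epsilon .$$

Integrating over $r$ yields $\mathbb E\,\Delta(y,\bar y(x))\le\bar\xi+3\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ■
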